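# Distribution-Free Regret Bounds for KL-Robust Offline Tabular Reinforcement Learning: The Asymptotic Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ guarantees for reinforcement learning with Kullback–Leibler (KL) uncertainty contain constants that depend on the unknown environment. In this paper we find how much data is needed when a guarantee must hold for every environment with rewards in $[0,1]$. Consider $S\ge2$ uniformly sampled states, $A\ge3$ actions each logged with probability at least $\eta$, KL radius $\delta$, and horizon $H=1/(1-\gamma)$. We prove that the minimax number of samples needed to return an $\varepsilon$-optimal deterministic robust policy with probability $1-\beta\ge 9/10$ is
$$
(1+o(1))\;e\,\gamma^\gamma(1-\gamma)^{1-\gamma}\cdot\frac S\eta\,\log\frac{SA}\beta\cdot\frac{H^2}{\varepsilon}\exp\Big(\frac{\delta H^2}{\varepsilon}-\delta\gamma H\Big)
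$$
as $\varepsilon\to0$ and $SA/\beta\to\infty$, with $\gamma$ and $\delta$ fixed. An optimistic form of robust value iteration attains this bound. The usual plug-in algorithm does not: as $\varepsilon\to0$, it needs a factor of order at least $(S/\beta)^\gamma$ in place of the logarithm. On each fixed environment, the optimistic algorithm also has an explicit $O(\sqrt{\log n/n})$ regret bound, with no density assumption on the rewards.

## 1 Introduction

Offline reinforcement learning (RL) builds a policy from logged data, and the policy is often deployed in an environment that differs from the one that produced the log. Distributionally robust RL accounts for this by scoring a policy in the worst environment near the nominal one (Iyengar, 2005). The nominal environment is unknown, so the robust objective must itself be learned.

Zhou et al. (2021) gave a finite-sample analysis of this problem when rewards and transitions are both perturbed within KL balls of a fixed radius $\delta$. Their algorithm solves the robust problem centered at the empirical model, and we call it the *plug-in algorithm*. For rewards with densities, their Theorem 2 bounds its regret by
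$$
\frac{C}{(1-\gamma)\delta}\sqrt{\frac{S^2\log(SA/\beta)}{\eta n}}\qquad\text{for }n\ge N,
$$
with probability $1-\beta$. They call this minimax-optimal, by comparison with the $n^{-1/2}$ lower bound for standard RL. However, $C$ and $N$ depend on the environment, so the theorem does not bound the worst-case regret at any sample size.

Later work made the constants more explicit (Panaganti and Kalathil, 2022), mostly through the smallest positive transition probability $p_\wedge$ (Yang et al., 2022; Shi and Chi, 2022; S. Wang et al., 2023). The best such result we know is due to Y. Wang et al. (2026). For deterministic rewards, a generative model and fixed $\delta\in(0,1)$, they show that $\widetilde O(SA\,\varepsilon^{-2}(H^3/p_\wedge+H^4))$ samples suffice, and their lower bounds match up to logarithms in some regimes. These guarantees become vacuous as $p_\wedge\to0$. The absence of a uniform root-$n$ estimation bound is also noted in arXiv:2612.48973.

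The closest distribution-free result concerns a single expectation. Li (2026) proves upper and lower bounds, both exponential in $\delta/\varepsilon$, on the number of samples needed to estimate one KL-robust mean. When the sample size is exponential, even a $1+o(1)$ factor lost in the regret can cost an unbounded factor in samples. Our goal is to solve the policy learning problem precisely enough that the sample size itself is known to a factor $1+o(1)$.

### 1.1 Our Contributions

We make three contributions.

First, we bound the minimax regret from above and below by one explicit function, evaluated at two nearby arguments (Theorems 1 and 2). The bounds apply once the number of samples per state–action pair exceeds a $\delta$-dependent multiple of $\log(SA/\beta)$. They yield the formula in the abstract (Corollary 1). In particular, with the other parameters fixed, the minimax regret under the assumptions of Zhou et al. is asymptotic to $\delta H^2/\log n$. As in their work, the learner returns a deterministic policy.

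Second, we show that the plug-in algorithm is not minimax-optimal in sample size (Theorem 3). At high accuracy it loses a factor polynomial in $S/\beta$, because a single observation of a very rare failure can make it discard the best action. Optimism corrects this, although the problem involves no exploration.

Third, we give fully explicit bounds for the same optimistic algorithm (Theorem 4). They recover the fixed-environment guarantee of Zhou et al. without their density assumption. When $p_\wedge$ is bounded below, they do not improve the horizon dependence of Y. Wang et al.

Several of our tools are borrowed. Optimism over likelihood balls comes from bandits and online RL (Honda and Takemura, 2010; Filippi et al., 2010). It has been applied to tail risks, including the KL-robust mean, by Agrawal et al. (2021) and Ahmadipour and Garivier (2025). Van Parys and Zwart (2025) observed that such balls suppress outliers, and Bartl and Eckstein (2024) studied a related weakness of the plug-in estimator of expected shortfall. We decouple values from data with the absorbing-state argument of Agarwal et al. (2020). Rare-event lower bounds for robust objectives appear in Duchi and Namkoong (2021) and Li (2026). The two steps that produce the exact constant are Lemma 5 and the truncation argument in Section 7.

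## 2 A Minimax Formulation of Robust Offline Policy Learning

### 2.1 Offline Data

An environment has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, reward laws $\nu^0_{s,a}$, transition laws $p^0_{s,a}$, and a discount factor $\gamma\in(0,1)$. We observe $n$ independent tuples $(s_i,a_i,r_i,s_i')$.

**Assumption 1.** Given $(s_i,a_i)=(s,a)$, the variables $r_i\sim\nu^0_{s,a}$ and $s_i'\sim p^0_{s,a}$ are independent, and $r_i\in[0,1]$.

**Assumption 2.** Each $s_i$ is uniform on $\mathcal S$.

**Assumption 3.** Each $a_i$ is drawn from a known policy $\pi_0(\cdot\mid s_i)$, with $\pi_0(a\mid s)\ge\eta>0$ for all $s,a$.

These are the assumptions of Zhou et al., with rewards normalized and the density requirement removed. Our lower bounds hold even when densities are required.

For a failure probability $\beta\in(0,1)$, we write
$$
H=\frac1{1-\gamma},\qquad m=\frac{n\eta}S,\qquad L=\log\frac{16SA}\beta,\qquad \ell=\log\frac mL .
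$$
Thus $m$ is a lower bound on the expected number of samples at each pair.

### 2.2 Distributionally Robust Regret

Fix $\delta>0$. For a law $P$ and a bounded function $X$, let
$$
\rho(P,X)=\inf\{\mathbb E_QX:\ D_{\rm KL}(Q\|P)\le\delta\}.
$$
The adversary perturbs each reward law and each transition law separately within radius $\delta$. By robust dynamic programming (Iyengar, 2005), the worst-case discounted value $V^\pi$ of a policy $\pi:\mathcal S\to\mathcal A$ is the fixed point of the monotone $\gamma$-contraction
$$
(T^\pi V)(s)=\rho(\nu^0_{s,\pi(s)},\mathrm{id})+\gamma\,\rho(p^0_{s,\pi(s)},V).
$$
The optimal value $V^*=\max_\pi V^\pi$ solves the same equation with a maximum over actions.

**Definition 1.** The *regret* of $\pi$ is $R(\pi)=\|V^*-V^\pi\|_\infty$.

**Definition 2.** A *learner* is a possibly randomized map from the data to a policy $\widehat\pi:\mathcal S\to\mathcal A$. Given $S,A,\eta,\gamma,\delta$, the *minimax sample complexity* $N^*(\varepsilon,\beta)$ is the least $n$ for which some learner satisfies $\mathbb P(R(\widehat\pi)\le\varepsilon)\ge1-\beta$ whenever Assumptions 1–3 hold.

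We address two questions.

**Q1.** What is $N^*(\varepsilon,\beta)$, and which algorithm attains it?

**Q2.** Can that algorithm also converge quickly on every fixed environment?

## 3 Optimistic Policy Learning in Distributionally Robust RL

We first recall the dual form of $\rho$. We then describe the algorithm and state its guarantees.

### 3.1 Strong Duality

Let $G_P(\alpha)=-\alpha\log\mathbb E_Pe^{-X/\alpha}$ for $\alpha>0$, and let $G_P(0)=\operatorname{ess\,inf}_PX$.

**Lemma 1** (Hu and Hong, 2013, Theorem 1). *For bounded $X$,*
$$
\rho(P,X)=\sup_{\alpha\ge0}\{G_P(\alpha)-\delta\alpha\}.
$$

The function $G_P$ is continuous, and it is nondecreasing by Jensen's inequality. If $X$ takes values in $[0,1]$, so does $G_P$, and the supremum is attained in $[0,1/\delta]$.

### 3.2 Policy Learning via Optimistic Robust Value Iteration

Let $\widehat P$ be the empirical law of $k$ samples in a space $\Omega$, which is $[0,1]$ for rewards and $\mathcal S$ for transitions. Define
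$$
\widehat\rho(X)=\sup\{\rho(P',X):\ D_{\rm KL}(\widehat P\|P')\le c_k\},\qquad c_k=\frac{L+\log(k+1)}k, \tag{1}
$$
where $P'$ ranges over laws on $\Omega$. If $k=0$, every $P'$ is feasible. We write $\widehat\rho^{\,r}_{s,a}$ and $\widehat\rho^{\,p}_{s,a}$ for (1) formed from the $n(s,a)$ rewards and next states observed at $(s,a)$.

> **Algorithm 1: Optimistic Robust Value Iteration**
>
> **Input:** the data, $\gamma$, $\delta$ and $\beta$.
>
> 1. Define $(\widehat TV)(s)=\max_a\{\widehat\rho^{\,r}_{s,a}(\mathrm{id})+\gamma\widehat\rho^{\,p}_{s,a}(V)\}$.
> 2. Starting from $V=0$, iterate $V\leftarrow\widehat TV$ to its limit $\widehat V$.
>
> **Output:** a policy $\widehat\pi$ that attains the maximum in $\widehat T\widehat V$ at every state.

To evaluate (1), apply Lemma 1 and exchange the suprema. For each $\alpha>0$ we then minimize $\mathbb E_{P'}e^{-X/\alpha}$ over feasible $P'$. This is a finite convex program, since $P'$ can be supported on the sample and one maximizer of $X$. By monotonicity of $G_{P'}$, a grid in $\alpha$ of mesh $\tau/\delta$ gives accuracy $\tau$. We analyze the exact algorithm.

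### 3.3 Theoretical Guarantee

**Proposition 1.** *The iteration converges to the unique fixed point $\widehat V\in[0,H]^{\mathcal S}$ of $\widehat T$.*

*Proof.* Each $\rho(P',\cdot)$ is monotone, is positively homogeneous, and commutes with adding constants. The same holds for $\widehat\rho$, so both are 1-Lipschitz in the supremum norm. Hence $\widehat T$ is a monotone $\gamma$-contraction that preserves $[0,H]^{\mathcal S}$. ∎

Our bounds are expressed through the cost of an unobserved failure. Write $\mathrm{kl}$ for the divergence between Bernoulli laws, and define
$$
q(x)=\max\{q\in[0,1]:\mathrm{kl}(q\|x)\le\delta\},
$$
$$
F(x,y)=H-\frac{1-q(x)}{1-\gamma+\gamma q(y)},\qquad 
\mathcal E(z)=\max_{x,y\ge0,\ x+y\le z}F(x,y).
$$
The adversary can raise a probability $x$ to $q(x)$. Consider an action that normally pays 1 and stays in place. If it pays 0 with probability $x$ and enters a worthless absorbing state with probability $y$, it loses exactly $F(x,y)$ in robust value. On $[0,e^{-\delta})$, the function $\mathcal E$ is continuous, strictly increasing and less than $H$, with $\mathcal E(0)=0$.

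**Theorem 1.** *There is a constant $\ell_0$, depending only on $\delta$, with the following property. If Assumptions 1–3 hold and $\ell\ge\ell_0$, then with probability at least $1-\beta$, Algorithm 1 satisfies*
$$
R(\widehat\pi)\le\mathcal E\Big((1+\ell^{-1/5})\,\frac{\log(16SA/\beta)}m\Big).
$$

The lower bounds need two actions that can both be logged at the minimum rate. We therefore impose:

**Condition (C).** $S\ge2$, $\beta\le1/10$, and either $A\ge3$ with $\eta\le1/A$, or $A=2$ with $\eta=1/2$.

**Theorem 2.** *Suppose that (C) holds and $\ell\ge\ell_0$. For every learner there is an instance satisfying Assumptions 1–3, with reward densities, on which with probability greater than $\beta$,*
$$
R(\widehat\pi)>\mathcal E\Big((1-\ell^{-1})\,\frac{\log(SA/(36\beta))}m\Big).
$$

Inverting $\mathcal E$ answers Q1.

**Corollary 1.** *Fix $\gamma$ and $\delta$. Let $\kappa=\gamma^\gamma(1-\gamma)^{1-\gamma}$ and*
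$$
\Psi(\varepsilon)=e\kappa\,\frac{H^2}\varepsilon\exp\Big(\frac{\delta H^2}\varepsilon-\delta\gamma H\Big).
$$
*As $\varepsilon\to0$, uniformly over $S,A,\eta,\beta$ satisfying (C),*
$$
(1-o(1))\log\frac{SA}{36\beta}\ \le\ \frac{N^*(\varepsilon,\beta)}{(S/\eta)\,\Psi(\varepsilon)}\ \le\ (1+o(1))\log\frac{16SA}\beta .
$$

For the plug-in algorithm, a power of $S/\beta$ replaces the logarithm.

**Theorem 3.** *Fix $\gamma,\delta$ and $S,A,\eta,\beta$ satisfying (C), and let $t=\frac1{120}e^{-\delta\gamma H}(S/\beta)^\gamma$. For every sufficiently large $n$ there is an instance satisfying Assumptions 1–3, with reward densities, on which the plug-in algorithm has regret greater than $\mathcal E(t/m)$ with probability greater than $\beta$.*

Thus, as $\varepsilon\to0$, the plug-in algorithm still fails with $(1-o(1))\,(t/L)\,N^*(\varepsilon,\beta)$ samples. For fixed $\gamma,\delta,A$, the factor $t/L$ is unbounded in $S/\beta$.

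We turn to Q2. Let $\varphi(w)=w\log w-w+1$. Every reward law has a worst-case law with a bounded likelihood ratio $w_{s,a}$, as we verify in Section 11. Hence
$$
K_\nu=\max_{s,a}\operatorname{ess\,sup}\max\{w_{s,a},\ \varphi(w_{s,a})/\delta\}
$$
is finite. Recall that $p_\wedge$ is the smallest positive transition probability.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $c:=4(L+\log(m+1))/m<1$. With probability at least $1-\beta$, Algorithm 1 satisfies both*
$$
\text{(a)}\quad R(\widehat\pi)\le23H\Big(\sqrt{K_\nu}+\frac H{\sqrt{p_\wedge}}\Big)\sqrt c,
\qquad
\text{(b)}\quad R(\widehat\pi)\le H^2\Big(\frac{4\delta}{\log(1/c)}+\frac{23\,c^{1/4}}{\sqrt{\min\{\delta,1\}}}\Big).
$$

There are finitely many policies. On a fixed environment, (a) therefore gives $R(\widehat\pi)=0$ with probability at least $1-\beta$ for all large $n$. So Algorithm 1 also satisfies the conclusion of Theorem 2 of Zhou et al.

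All proofs are in the supplementary material.

## 4 Conclusion

For fixed discount and radius, we have found the leading constant of the distribution-free sample complexity of KL-robust offline learning of deterministic policies, as $\varepsilon\to0$ and $SA/\beta\to\infty$. Optimistic robust value iteration attains it, and the plug-in algorithm does not.

Three limitations remain. The threshold $\ell_0$ in our proof is very large, so Theorem 4 is the relevant statement at smaller sample sizes. When $SA/\beta$ stays bounded, Corollary 1 is tight only up to a universal factor. Finally, a learner allowed to deploy stochastic policies can hedge between actions, and our lower bound does not cover it.

# Supplementary Materials

In Sections 5–8, constants in $O(\cdot)$ and the meaning of "large $\ell$" depend only on $\delta$. A law $P'$ is *feasible* if it satisfies the constraint in (1).

## 5 Technical Lemmas

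We begin with two standard inequalities in square-root form.

**Lemma 2.** *(a) Let $Z$ be a sum of independent variables in $[0,B]$. Each of the events $\pm(\sqrt Z-\sqrt{\mathbb EZ})>\sqrt{Bt}$ has probability at most $e^{-t}$.*

*(b) If $0\le f\le B$, then $|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}|\le\sqrt{B\,D_{\rm KL}(P\|P')}$.*

*Proof.* Recall that $D_{\rm KL}(P\|P')\ge\int(\sqrt{dP}-\sqrt{dP'})^2$. Part (b) follows by the triangle inequality in $L^2$. Part (a) follows from the relative-entropy tail bound (Hoeffding, 1963, Theorem 1) and $\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2$. ∎

Next we record the behavior of $q$ near zero.

**Lemma 3.** *Write $q=q(x)$ and $\lambda(x)=\log\frac{q(1-x)}{x(1-q)}$. The following hold for small $x>0$, with asymptotics as $x\to0$.*

*(a) $q\ge\delta/\log(1/x)$ and $\lambda(x)\le\log(1/x)$. In both inequalities the ratio of the two sides tends to 1.*

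*(b) $\lambda(x)q=\delta+\log(1-x+xe^{\lambda(x)})$.*

*(c) $xq'(x)\sim\delta/\log^2(1/x)$. Hence $q(tx)=q+q^2(\log t+o(1))/\delta$, locally uniformly in $t>0$.*

*(d) $1/x\sim(e/q)\,e^{\delta/q}$.*

*Proof.* For $0<x<e^{-\delta}$ we have $x<q<1$ and
$$
\delta=q\log\frac qx+(1-q)\log\frac{1-q}{1-x}. \tag{2}
$$
The right side lies between $q\log(1/x)-\log2$ and $q\log(1/x)$. So $q\ge\delta/\log(1/x)$ and $q\to0$. Then (2) gives $q\log(1/x)\to\delta$, and (a) follows.

Since $1-x+xe^\lambda=(1-x)/(1-q)$, part (b) restates (2). Implicit differentiation gives $q'=(q-x)/(x(1-x)\lambda)$, which proves (c). Dividing (2) by $q$ gives $\delta/q=\log(q/x)-1+o(1)$, which is (d). ∎

The third lemma shows that (1) is optimistic. It uses the dual representation of Honda and Takemura (2010) and a mixture bound of the kind used by Agrawal et al. (2021).

**Lemma 4.** *Let $X$ be a fixed bounded function that attains its maximum on $\Omega$, and let the samples be i.i.d. from $P$. Then $\widehat\rho(X)\ge\rho(P,X)$ with probability at least $1-e^{-L}$.*

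*Proof.* Assume $k\ge1$, since otherwise $P$ is feasible. Let $\alpha$ be a dual maximizer for $P$. If $\alpha=0$, then $\rho(\widehat P,X)\ge\operatorname{ess\,inf}_PX=\rho(P,X)$ almost surely.

Suppose $\alpha>0$. Let $\omega_0$ maximize $X$, and put $Z=e^{-X/\alpha}-e^{-X(\omega_0)/\alpha}\ge0$. By Lemma 1, it suffices to find a feasible $P'$ with $\mathbb E_{P'}Z\le\mathbb E_PZ$. If $\mathbb E_{\widehat P}Z\le\mathbb E_PZ$, take $P'=\widehat P$. This covers the case $\mathbb E_PZ=0$ almost surely.

Otherwise let $Y=Z/\mathbb E_PZ$, and let $t$ maximize $J(t)=\mathbb E_{\widehat P}\log(1-t+tY)$ on $[0,1]$. Since $J'(0)>0$, we have $t>0$, $J'(t)\ge0$ and $(1-t)J'(t)=0$. Give sample $i$ the weight $1/(k(1-t+tY_i))$. These weights sum to $1-tJ'(t)\le1$, and we place the remaining mass at $\omega_0$. The resulting law satisfies
$$
\mathbb E_{P'}Y=1+(1-t)J'(t)=1,\qquad D_{\rm KL}(\widehat P\|P')\le J(t).
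$$
Let $M_j$ be the average of $\prod_{i\in I}Y_i$ over index sets $I$ of size $j$, so that $\mathbb EM_j=1$. For every $t\in[0,1]$,
$$
e^{kJ(t)}=\sum_{j=0}^k\binom kjt^j(1-t)^{k-j}M_j\le\sum_{j=0}^kM_j .
$$
Markov's inequality gives $\mathbb P(\max_tJ(t)>c_k)\le(k+1)e^{-kc_k}=e^{-L}$. ∎

## 6 Lemma 5

The next lemma bounds the overestimate in (1) by the cost of one rarely observed event. The proof uses fine nets, but they affect only lower-order terms. The leading term involves just four fixed sets.

**Lemma 5.** *Let $(X_\theta)_{\theta\in[0,1]}$ be fixed $[0,1]$-valued functions with $\|X_\theta-X_{\theta'}\|_\infty\le|\theta-\theta'|$. Draw $k$ i.i.d. samples from $P$, and suppose that $l=\log(k/L)$ is large. Define*
$$
D_j=\{X_{(2j-1)/8}\le3/8\},\qquad h=\max_{1\le j\le4}P(D_j)\,\mathbf 1\{k\widehat P(D_j)\le10L/\sqrt l\}.
$$
*With probability at least $1-e^{-L}$, the following holds: if $h\le2e^{-l}$, then for all $\theta$,*
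$$
\widehat\rho(X_\theta)-\rho(P,X_\theta)\le q\big(h+2e^{-l}/\sqrt l\big).
$$

*Proof.* Put $x=h+e^{-l}/\sqrt l$. When $h\le2e^{-l}$, Lemma 3(c) gives
$$
q(x+e^{-l}/\sqrt l)-q(x)\ge\delta l^{-5/2}/8.
$$
Both $\rho$ and $\widehat\rho$ are 1-Lipschitz. It therefore suffices to prove the bound $q(x)+O(l^{-3})$ for $\theta$ in a net $\Theta$ of mesh $l^{-3}$.

Let $\mathcal G$ consist of the positive multiples of $l^{-3}$ up to $1/\delta+1$. Consider the $O(l^6)$ functions
$$
e^{-X_\theta/a}\quad\text{and}\quad e^{-X_\theta/a}\mathbf 1\{X_\theta>1/4\},\qquad\theta\in\Theta,\ a\in\mathcal G.
$$
Apply Lemma 2(a) to each with $t=2lL$. Note that $c_k\le\bar c:=2le^{-l}=t/k$, and apply Lemma 2(b). With probability at least $1-e^{-L}$,
$$
\sqrt{\mathbb E_Pf}\le\sqrt{\mathbb E_{P'}f}+2\sqrt{\bar c\,\|f\|_\infty} \tag{3}
$$
holds for every feasible $P'$ and every positive multiple $f$ of one of these functions. We work on this event.

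Fix $X=X_\theta$ with $\theta\in\Theta$, and fix a feasible $P'$. Let $\alpha\in[0,1/\delta]$ be a dual maximizer for $P'$, and put $g=G_{P'}(\alpha)\le1$. For $a\in\mathcal G$ with $a\ge\alpha$, let $f=e^{(g-X)/a}$. Monotonicity of $G_{P'}$ gives $\mathbb E_{P'}f\le1$. Lemma 1 gives
$$
\Delta:=\rho(P',X)-\rho(P,X)\le\delta(a-\alpha)+a\log\mathbb E_Pf. \tag{4}
$$

**Case 1: $\alpha\ge l^{-3/2}$.** Let $a$ be the least grid point with $a\ge\max\{\alpha,1/(l-7\log l)\}$. Then $f\le e^ll^{-7}$, so (3) gives $\mathbb E_Pf\le1+O(l^{-3})$. For large $l$, (4) and Lemma 3(a) yield
$$
\Delta\le\frac\delta{l-7\log l}-\delta l^{-3/2}+O(l^{-3})\le\frac\delta{l+\log l}\le q(x).
$$

**Case 2: $\alpha<l^{-3/2}$.** Let $\lambda=\lambda(x)$, so that $l/2\le\lambda\le l+\log l$. Let $a$ be the least grid point with $a\ge1/\lambda$. Then $a>\alpha$. We claim that
$$
\mathbb E_Pf\le1+he^\lambda+O(e^{-l/9}). \tag{5}
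$$
If $g\le3/4$, then $f\le e^{3\lambda/4}$, and (5) follows from (3).

Suppose $g>3/4$. We still have $f\mathbf 1\{X>1/4\}\le e^{3\lambda/4}$, so by (3) this part of $f$ has expectation at most $1+O(e^{-l/9})$. For the other part, choose $j$ with $|\theta-(2j-1)/8|\le1/8$. Then
$$
\{X\le1/4\}\subseteq D_j\subseteq\{X\le1/2\}.
$$
If $\alpha>0$, the identity $\mathbb E_{P'}e^{(g-X)/\alpha}=1$ and Markov's inequality give $P'(D_j)\le\exp(-l^{3/2}/4)$. If $\alpha=0$, then $P'(D_j)=0$. If $y=\widehat P(D_j)$ exceeded $10e^{-l}/\sqrt l$, data processing would give
$$
\bar c\ge\mathrm{kl}(y\|P'(D_j))\ge y\log\frac y{eP'(D_j)}\ge y\Big(\frac{l^{3/2}}4-2l\Big)>2le^{-l},
$$
which is a contradiction. Hence $k\widehat P(D_j)\le10L/\sqrt l$, and so $P(X\le1/4)\le P(D_j)\le h$. Since $f\le e^\lambda$, this proves (5).

By (5), $\log\mathbb E_Pf\le\log(1-x+xe^\lambda)+O(e^{-l/9})$. Now (4) and Lemma 3(b) give
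$$
\Delta\le a\lambda q(x)+O(e^{-l/9})\le q(x)+O(l^{-3}),
$$
because $a\le1/\lambda+l^{-3}$ and $\lambda q(x)=O(1)$. Taking the supremum over $P'$ completes the proof. ∎

## 7 Proof of Theorem 1

Put $z=(1+\ell^{-1/5})L/m$, $\varepsilon=\mathcal E(z)$ and $W=H-\varepsilon$. For large $\ell$ we have $z<e^{-\delta}$, so $W>0$. Rearranging $F(x,y)\le\varepsilon$ gives
$$
q(x)+\gamma Wq(y)\le(1-\gamma)\varepsilon\qquad\text{whenever }x,y\ge0,\ x+y\le z. \tag{6}
$$

**Step 1: counts and optimism.** By Lemma 2(a), each pair satisfies $\sqrt{n(s,a)}\ge\sqrt m-\sqrt L$, except with probability $e^{-L}$. We condition on all $(s_i,a_i)$ and assume these bounds. Then $n(s,a)\ge(1-2e^{-\ell/2})m$.

At each pair, apply Lemma 4 to the reward and to $V^*$. This costs probability $2e^{-L}$ per pair. It gives $\widehat TV^*\ge V^*$, and hence $\widehat V\ge V^*$.

**Step 2: decoupling.** For a state $s$ and $u\in[0,H]$, consider the operator that outputs $u$ at $s$ and agrees with $\widehat T$ elsewhere. It is a $\gamma$-contraction. Its fixed point $V^{s,u}\in[0,H]^{\mathcal S}$ has three properties.

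- It does not depend on the rewards and next states observed at $s$.
- It is 1-Lipschitz in $u$, since $d=\|V^{s,u}-V^{s,u'}\|_\infty$ satisfies $d\le\max\{|u-u'|,\gamma d\}$.
- It equals $\widehat V$ when $u=\widehat V(s)$.

After we also condition on the data at states other than $s$, the family
$$
X^s_\theta=(V^{s,\varepsilon+\theta W}-\varepsilon)_+/W,\qquad\theta\in[0,1],
$$
satisfies the hypotheses of Lemma 5.

**Step 3: the unobserved mass.** Fix $(s,a)$, and put $k=n(s,a)$ and $l=\log(k/L)\ge\ell-1$. Apply Lemma 5 to the rewards with the constant family $X_\theta=\mathrm{id}$, and to the next states with $X^s_\theta$. This costs probability $2e^{-L}$. Denote the two values of $h$ by $h_r$ and $h_p$.

The sum $h_r+h_p$ is the total probability of a selection of sets: the reward set $[0,3/8]$ or nothing, together with one of four transition sets or nothing. There are nine nonempty selections. By Assumption 1, the total count of each selection is a sum of independent Bernoulli variables. The selection defining $h_r+h_p$ has count at most $20L/\sqrt l$. Lemma 2(a), applied to all nine, shows that except with probability $9e^{-L}$,
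$$
\sqrt{k(h_r+h_p)}\le\sqrt L+\sqrt{20L/\sqrt l}.
$$
In particular, $h_r,h_p\le2e^{-l}$. Put $x=h_r+2e^{-l}/\sqrt l$ and $y=h_p+2e^{-l}/\sqrt l$. For large $\ell$,
$$
x+y\le(1+O(\ell^{-1/4}))L/m\le z,
$$
and for every $\theta$,
$$
\rho(\nu^0_{s,a},\mathrm{id})\ge\widehat\rho^{\,r}_{s,a}(\mathrm{id})-q(x),\qquad
\rho(p^0_{s,a},X^s_\theta)\ge\widehat\rho^{\,p}_{s,a}(X^s_\theta)-q(y). \tag{7}
$$
Over all pairs, Steps 1–3 fail with probability at most $14SAe^{-L}\le\beta$.

**Step 4: truncation.** Let $U=(\widehat V-\varepsilon)_+$. We show that $T^{\widehat\pi}U\ge U$. If $\widehat V(s)\le\varepsilon$, then $(T^{\widehat\pi}U)(s)\ge0=U(s)$.

Otherwise $U=WX^s_\theta$ with $\theta=(\widehat V(s)-\varepsilon)/W$. Take $a=\widehat\pi(s)$. We use (7) and homogeneity, followed by (6) and $U\ge\widehat V-\varepsilon$:
$$
\begin{aligned}
(T^{\widehat\pi}U)(s)&\ge\widehat\rho^{\,r}_{s,a}(\mathrm{id})+\gamma\widehat\rho^{\,p}_{s,a}(U)-q(x)-\gamma Wq(y)\\
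&\ge\widehat V(s)-\gamma\varepsilon-(1-\gamma)\varepsilon=U(s).
\end{aligned}
$$
Iterating $T^{\widehat\pi}$ gives $V^{\widehat\pi}\ge U\ge\widehat V-\varepsilon\ge V^*-\varepsilon$. ∎

## 8 Proof of Theorem 2

Let $L_-=\log(SA/(36\beta))$. Under (C), $\log(10/9)\le L_-\le L$. Put
$$
k=\lceil(\sqrt m+\sqrt L)^2\rceil,\qquad z=1-e^{-L_-/k}.
$$
Then $z=(1-O(e^{-\ell/2}))L_-/m$, so $(1-\ell^{-1})L_-/m<z<e^{-\delta}$ for large $\ell$. Choose $(x,y)$ attaining $\mathcal E(z)$.

**The instances.** Let $A'=\max\{2,A-1\}$. The behavior policy gives probability $\eta$ to each of the first $A'$ actions, and the remaining probability to the last action if $A'<A$. One state is an absorbing trap with reward 0. Every other state $s$ has a good action $a_s$, drawn independently and uniformly from $\{1,\dots,A'\}$.

- The good action pays 1 and stays at $s$.
- Each other action in $\{1,\dots,A'\}$ is *bad*. It pays 0 with probability $x$ and 1 otherwise. Independently, it moves to the trap with probability $y$ and stays otherwise.
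- Any remaining action pays 0 and moves to the trap.

Here $V^*(s)=H$, and a bad action has value $H-F(x,y)$. A policy that misses any $a_s$ therefore has regret at least $\mathcal E(z)$.

**The error probability.** First give the learner a table of $k$ samples for each good or bad pair. Call an action *clean* if all its samples pay 1 and stay in place. At state $s$, the likelihood of $a_s=a$ is zero unless $a$ is clean, and it is the same for all clean $a$. Hence, whenever some state has two clean actions, the learner errs with conditional probability at least $1/2$.

There are $(S-1)(A'-1)\ge SA/6$ bad pairs. Each is clean, independently, with probability
$$
((1-x)(1-y))^k\ge(1-z)^k=36\beta/(SA).
$$
The average error probability is thus at least $(1-e^{-6\beta})/2$, which exceeds $2\beta$ for $\beta\le1/10$.

The offline data can be simulated from the table unless some good or bad pair is drawn more than $k$ times. By Lemma 2(a), that event has probability at most $SAe^{-L}\le\beta$. So on some instance, the offline learner has regret at least $\mathcal E(z)$ with probability greater than $\beta$.

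**Densities.** Replace each reward $r$ by $(1-\tau)r+\tau\xi$, where $\xi$ is independent and uniform on $[0,1]$. The new rewards have densities and can be simulated from the old ones, so the bound on the error probability still applies. By Lemma 1, every robust reward changes by at most $\tau$, and every value by at most $\tau H$. Since $\mathcal E(z)>\mathcal E((1-\ell^{-1})L_-/m)$, a small enough $\tau$ proves the theorem. ∎

## 9 Proof of Corollary 1

Direct calculation gives
$$
F(x,y)=H^2\,\frac{(1-\gamma)q(x)+\gamma q(y)}{1+\gamma Hq(y)}.
$$
By Lemma 3(c), as $z\to0$ and locally uniformly in $t_1,t_2>0$,
$$
\frac{\delta H^2}{F(t_1z,t_2z)}=\frac\delta{q(z)}+\delta\gamma H-(1-\gamma)\log t_1-\gamma\log t_2+o(1). \tag{8}
$$
On $t_1+t_2\le1$, the function $(1-\gamma)\log t_1+\gamma\log t_2$ has maximum $\log\kappa$, attained at $(1-\gamma,\gamma)$.

Splits near the axes can be ignored. Since $F$ is monotone, a split with $t_1\le\xi$ is no better than $(\xi,1)$. By (8), this is worse than $(1-\gamma,\gamma)$ for a small fixed $\xi$ and all small $z$. The same applies to $t_2\le\xi$. Using Lemma 3(c) once more, we obtain for every fixed $t>0$,
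$$
\frac{\delta H^2}{\mathcal E(tz)}=\frac\delta{q(z)}+\delta\gamma H-\log(\kappa t)+o(1). \tag{9}
$$
In particular, $\mathcal E(z)\sim\delta H^2/\log(1/z)$.

Define $z_\varepsilon$ by $\mathcal E(z_\varepsilon)=\varepsilon$. Equation (9) with $t=1$ and Lemma 3(d) give $1/z_\varepsilon\sim\Psi(\varepsilon)$.

Fix $\xi\in(0,1)$ and let
$$
n_+=\Big\lceil(1+\xi)\frac{SL}{\eta z_\varepsilon}\Big\rceil,\qquad n_-=\Big\lfloor(1-\xi)\frac{SL_-}{\eta z_\varepsilon}\Big\rfloor .
$$
Under (C), the ratio $L/L_-$ is bounded by a universal constant. So at both sample sizes, $\ell\to\infty$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Theorem 1 shows that $n_+$ samples suffice, and Theorem 2 shows that $n_-$ do not. A learner may discard data, so $n_-<N^*\le n_+$. Since $\xi$ is arbitrary, the corollary follows. ∎

## 10 Proof of Theorem 3

All limits are as $n\to\infty$. Use the behavior policy and the trap of Section 8. Put
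$$
v(y)=\frac1{1-\gamma+\gamma q(y)},\qquad\zeta=\frac{2\beta}{S-1},\qquad x=\frac1{10m},\qquad b=\frac{v(1/(3m))}H .
$$
At every state other than the trap, the actions are as follows.

- Action 1 pays 1. It moves to the trap with probability $\zeta/m$ and stays otherwise.
- Action 2 pays 0 with probability $x$ and $b$ otherwise. Independently, it moves to the trap with probability $x$ and stays otherwise.
- All other actions pay 0 and move to the trap.

Let $E_s$ be the event that, at state $s$, action 1 is seen to enter the trap at least once, while action 2 always pays $b$ and stays. The ratios $n(s,1)/m$ and $n(s,2)/m$ tend to 1 in probability, and the events $E_s$ are independent given the counts. Since $\zeta\le1/5$,
$$
\mathbb P\Big(\bigcup_sE_s\Big)\to1-\big(1-(1-e^{-\zeta})e^{-1/5}\big)^{S-1}\ge1-e^{-1.4\beta}>\beta .
$$

With probability tending to one, every pair is sampled and every $n(s,1)\le2m$. On $E_s$, the empirical robust value of playing action 1 at $s$ is then at most $v(1/(2m))$. That of action 2 is $bH=v(1/(3m))$, which is strictly larger. The plug-in algorithm chooses action 2, and its regret is at least
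$$
\Delta=v(\zeta/m)-v(1/(3m))+bF(x,x).
$$

Let $u=q(1/m)$. By Lemma 3(c),
$$
v(\zeta/m)-v(1/(3m))=\frac{\gamma H^2u^2}\delta\Big(\log\frac1{3\zeta}+o(1)\Big),\qquad\frac1b=1+\gamma Hu\,(1+o(1)).
$$
Combining these with (8), and using $1/(3\zeta)\ge S/(12\beta)$, gives
$$
\frac{\delta H^2}\Delta=\frac\delta u+2\delta\gamma H+\log10-\gamma\log\frac1{3\zeta}+o(1)\le\frac\delta u+\delta\gamma H-\log t+o(1).
$$
Since $\kappa<1$, comparison with (9) shows that $\Delta>\mathcal E(t/m)$ for large $n$.

Finally, smooth the rewards as in Section 8. True and empirical values change by at most $\tau H$. For small $\tau$, both the preference for action 2 and the strict regret inequality persist. ∎

## 11 Proof of Theorem 4

We first check that $\rho(P,X)$ is attained by a law with a bounded likelihood ratio $w^*$. Let $\alpha$ be a dual maximizer.

- If $\alpha>0$, take $w^*\propto e^{-X/\alpha}$. The tilted law has divergence $G_P'(\alpha)=\delta$ and mean $G_P(\alpha)-\delta\alpha$.
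- If $\alpha=0$, let $x_0=\operatorname{ess\,inf}X$. Optimality gives $\mathbb E_Pe^{-(X-x_0)/a}\ge e^{-\delta}$ for all $a>0$. Letting $a\to0$ gives $P(X=x_0)\ge e^{-\delta}$, so we may condition $P$ on $\{X=x_0\}$.

Essential bounds on $w^*$ and $\varphi(w^*)$ can be made to hold everywhere by setting $w^*=1$ on a $P$-null set.

**Lemma 6.** *Let $X$ be $[0,1]$-valued, and let $w\ge0$ be a fixed function with*
$$
1-\tau\le\mathbb E_Pw\le1,\quad\mathbb E_P[wX]\le\rho(P,X),\quad\mathbb E_P\varphi(w)\le\delta,\quad\max\{w,\varphi(w)/\delta\}\le K.
$$
*With $k\ge1$ i.i.d. samples from $P$, we have $\widehat\rho(X)\le\rho(P,X)+\tau+22\sqrt{Kc_k}$ with probability at least $1-6e^{-2kc_k}$.*

*Proof.* Put $d=3(1+\sqrt2)\sqrt{Kc_k}$, so that $3d\le22\sqrt{Kc_k}$. We may assume $\tau+3d<1$. The functions $w$, $wX$ and $\varphi(w)/\delta$ lie in $[0,K]$ and have $P$-means at most 1. By Lemma 2, with the stated probability, each of them satisfies $|\sqrt{\mathbb E_{P'}f}-\sqrt{\mathbb E_Pf}|\le d/3$ for all feasible $P'$. Hence $|\mathbb E_{P'}f-\mathbb E_Pf|\le d$.

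Let $Z=\mathbb E_{P'}w\in[1-\tau-d,1+d]$ and $dQ=(w/Z)\,dP'$. Then
$$
D_{\rm KL}(Q\|P')=\frac{\mathbb E_{P'}\varphi(w)-\varphi(Z)}Z\le\frac{\delta(1+d)}Z .
$$
By convexity, the mixture $tQ+(1-t)P'$ with $t=Z/(1+d)$ has divergence at most $\delta$ from $P'$. Therefore
$$
\rho(P',X)\le\frac{\rho(P,X)+d}{1+d}+\frac{\tau+2d}{1+d}\le\rho(P,X)+\tau+3d.\qquad∎
$$

We now prove the theorem. Since $c<1$, we have $m>4L$. The count and optimism events of Section 7, Step 1, give $\widehat V\ge V^*$ and $k=n(s,a)\ge m/4$ for all pairs, except with probability $3SAe^{-L}$. In particular, $c_k\le c$.

At each pair, apply Lemma 6 to the reward. Apply it also, conditionally as in Step 2, to the $k+1$ functions $V^{s,jH/k}/H$ for $0\le j\le k$. One of these is within $1/(2k)$ of $\widehat V/H$, so passing to $\widehat V/H$ adds at most $1/k\le\sqrt c$ to the error. We make two choices of $w$.

For (a), take $w=w^*$ and $\tau=0$. For rewards we may take $K=K_\nu$. For transitions we may take $K=1/p_\wedge$, because $w^*$ and $\varphi(w^*)/\delta$ are nonnegative with means at most 1.

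For (b), take $w=\min\{w^*,M\}$ with $M=c^{-1/4}$. Then $\varphi(w)\le\min\{\varphi(w^*),M^2\}$. Convexity gives $\varphi(w^*)\ge(w^*-M)_+\log M$. So we may take $\tau=\delta/\log M$ and $K=M^2/\min\{\delta,1\}$.

Together, these applications fail with probability at most $12(k+2)e^{-2L}/(k+1)^2\le e^{-L}$ per pair. The total failure probability is at most $4SAe^{-L}\le\beta$.

Let $d_r$ and $d_p$ bound the resulting errors for the reward and for $\widehat V/H$. The two choices give
$$
\text{(a)}\quad d_r=23\sqrt{K_\nu c},\quad d_p=23\sqrt{c/p_\wedge};\qquad
\text{(b)}\quad d_r=d_p=\frac{4\delta}{\log(1/c)}+\frac{23\,c^{1/4}}{\sqrt{\min\{\delta,1\}}}.
$$
In either case $T^{\widehat\pi}\widehat V\ge\widehat V-d_r-\gamma Hd_p$. Iterating $T^{\widehat\pi}$ and using $\widehat V\ge V^*$ gives $R(\widehat\pi)\le H(d_r+\gamma Hd_p)$. Since $1+\gamma H=H$, both bounds follow. ∎
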